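# The Number of Second Order Corrections in Nonmonotone SQP with BFGS Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Panier and Tits showed that a nonmonotone line search allows an SQP method to stop computing second order corrections after finitely many iterations. We determine how many corrections their method needs in the worst case, with BFGS updates. The setting is local. The constraints are equalities, curved in every tangent direction, and the Hessian of the Lagrangian is positive definite at the solution. The initial matrix is close to that Hessian and the initial point tends to the solution.

Let $r$ be the penalty parameter, $M$ the number of earlier merit values kept, and $\nu\ge2$ the number of degrees of freedom. On every such problem the worst-case count is asymptotic to $(\nu-1)(\log_2r)/(2M)$ as $r\to\infty$. With unlimited memory it is asymptotic to $\sqrt{(\nu-1)\log_2r}$. If $M$ is fixed and the dimension may grow, its order is $r^{1/M}$. The main step is to find the worst-case local rate of BFGS with unit steps on a strictly convex quadratic in $\nu$ variables: $k$ steps reduce the error by the factor $2^{-(1+o(1))k^2/(2(\nu-1))}$.

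**Key words:** sequential quadratic programming, Maratos effect, nonmonotone line search, BFGS update, lower bounds.

**AMS(MOS) subject classifications:** 90C30, 90C53, 65K10.

## 1. Introduction.

We are concerned with the problem

$$\min f(x)\ \text{ s.t. }\ h(x)=0,\tag{P}$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$, and with its solution by Sequential Quadratic Programming (SQP). A line search on the penalty function $w=f+r\|h\|_1$ may refuse the unit step however close the iterate is to a solution [14]. The watchdog technique [4] overcomes this by accepting steps provisionally. Mayne and Polak [15] correct the step instead, at the cost of a constraint evaluation at an auxiliary point.

Panier and Tits [17] compute the correction only when the unit step fails a nonmonotone test of the type introduced in [9]. Their test uses the current value of $w$ and $M=3$ earlier ones. They prove that only finitely many corrections occur [17, Theorem 3.8], and they regard these as an inexpensive initialization. Related schemes appear in [1], [11], [22]. We know of no estimate, from above or below, of the length of this initialization.

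Here we find its worst-case length $N(r)$ near a solution, for the BFGS update used in the experiments of [17]. Let $\nu=n-m\ge2$. Suppose that the Hessian of the Lagrangian is positive definite and that the constraints are curved in all tangent directions. Then

$$N(r)\sim\frac{\nu-1}{2M}\log_2r\quad(M<\infty),\qquad N(r)\sim\sqrt{(\nu-1)\log_2r}\quad(M=\infty)\tag{1.1}$$

as $r\to\infty$ (Theorem 3.11). Thus no choice of memory gives a bound independent of $r$, however small the permitted errors in the starting point and matrix. The best bound valid in all dimensions has order $r^{1/M}$ for finite $M$ (Theorem 3.10), which is $r^{1/3}$ for the method of [17].

The known rates for BFGS are too weak to give (1.1). The estimates of Broyden, Dennis and Moré [2] underlie the local analysis of SQP in [10]. Explicit rates of the form $(C/k)^{k/2}$ are due to Rodomanov and Nesterov [21] and to Jin and Mokhtari [12]. Exponents quadratic in $k$ are known for greedy updates [20], but those use second derivatives. We prove that, on quadratics, the ordinary update with unit steps has the worst-case local rate

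$$2^{-(1+o(1))\,k^2/(2(\nu-1))}\tag{1.2}$$

(Theorem 3.9). The closest earlier studies that we know of are Powell's analysis of two-variable quadratics through a recurrence for an eigenvalue [19], and the proof by Ge and Powell [7] that the matrices converge. Determinants are a standard tool for BFGS [3]. Our upper bound follows the characteristic polynomial of the error matrix at an *imaginary* argument. Our lower bound makes a two-variable process of Powell's kind occur $\nu-1$ times in succession.

Section 2 recalls the algorithm. Section 3 contains the analysis, Section 4 applies it to an example, and Section 5 states its limits.

## 2. The algorithm.

Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, and write

$$k^-=\max\{k-M,0\},\qquad W_k=\max_{k^-\le j\le k}w(x_j).$$

**Algorithm 2.1.**

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $r>0$, $M\in\{1,2,\dots\}\cup\{\infty\}$.

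*Data.* A point $x_0$ and a symmetric positive definite matrix $H_0$.

*Step 0. Initialization.* Let $k=0$.

*Step 1. New iterate.*

i. Let $d_k$, with multiplier $\lambda_k$, minimize $\frac12\langle d,H_kd\rangle+\langle\nabla f(x_k),d\rangle$ subject to $h(x_k)+Dh(x_k)d=0$. Stop if $d_k=0$. Put $\Delta_k=r\|h(x_k)\|_1-\langle\nabla f(x_k),d_k\rangle$.

ii. Take $x_{k+1}=x_k+d_k$ if

$$w(x_k+d_k)\le W_k-\alpha\Delta_k.\tag{2.1}$$

iii. If (2.1) fails, let $\tilde d_k$ minimize $\frac12\langle d_k+d,H_k(d_k+d)\rangle+\langle\nabla f(x_k),d\rangle$ subject to $h(x_k+d_k)+Dh(x_k)d=0$. Use $\tilde d_k=0$ if this vector does not exist or is longer than $d_k$. Take $x_{k+1}=x_k+td_k+t^2\tilde d_k$, with the largest $t\in\{1,\beta,\beta^2,\dots\}$ for which $w(x_{k+1})\le W_k-\alpha t\Delta_k$.

*Step 2. Update.* With $s_k=x_{k+1}-x_k$ and $y_k=\nabla_xL(x_{k+1},\lambda_k)-\nabla_xL(x_k,\lambda_k)$, put

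$$H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{\langle s_k,H_ks_k\rangle}+\frac{y_ky_k^T}{\langle s_k,y_k\rangle}.\tag{2.2}$$

If $\langle s_k,y_k\rangle<0.2\langle s_k,H_ks_k\rangle$, first modify $y_k$ as in [18]. Repeat Step 1 with $k+1$ in place of $k$. □

**Remarks**

(i) With $M=3$ this is the algorithm tested in [17], restricted to equality constraints.

(ii) We call iteration $k$ *corrected* if (2.1) fails. These are the iterations to be counted.

## 3. Counting the corrections.

Let $x^*$ be a KKT point with multiplier $\lambda^*$, and let $\mathcal T=\ker Dh(x^*)$. We assume the following.

A1. The functions $f$ and $h$ are of class $C^3$ near $x^*$, and $Dh(x^*)$ has rank $m<n$.

A2. The matrix $H^*=\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite.

A3. $D^2h(x^*)[d,d]\ne0$ for every nonzero $d\in\mathcal T$.

Consider the quotient $\|D^2h(x^*)[d,d]\|_1/(2\langle d,H^*d\rangle)$. Let $\kappa_+$ be its maximum over all $d\ne0$, and let $\kappa_->0$ be its minimum over nonzero $d\in\mathcal T$. Put $\omega=1-2\alpha$, and suppose throughout that

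$$0<\delta\le\delta_0:=\frac{\omega}{100}\sqrt{\kappa_-/\kappa_+},\qquad r\ge\max\{1,\ 2\|\lambda^*\|_\infty,\ 2/\kappa_-\}.$$

Call $H_0$ *admissible* if $\|I-(H^*)^{1/2}H_0^{-1}(H^*)^{1/2}\|_F\le\delta$. The quantity studied is

$$N(r)=\lim_{\varepsilon\downarrow0}\ \sup\{\text{number of corrected iterations}:\ \|x_0-x^*\|\le\varepsilon,\ H_0\text{ admissible}\}.$$

### 3.1. Reduction to a quadratic model.

The algorithm is invariant under affine changes of variables, apart from the comparison of $\|\tilde d_k\|$ with $\|d_k\|$. That comparison will be inactive in any norm. We therefore take $x^*=0$, $H^*=I$ and $f(0)=0$. Let $P$ be the orthogonal projector onto $\mathcal T$. In this subsection, constants in $O(\cdot)$ may depend on the problem and the parameters, including $r$, but not on $x_0$, $H_0$ or $k$.

With $\psi(x)=r\|h(x)\|_1-\langle\lambda^*,h(x)\rangle$ we have, near $0$,

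$$\tfrac r2\|h\|_1\le\psi\le\tfrac{3r}2\|h\|_1,\qquad w(x)=\tfrac12\|x\|^2+\psi(x)+O(\|x\|^3)\ge\tfrac13\|x\|^2+\psi(x).\tag{3.1}$$

The first lemma is a bounded deterioration argument in the manner of [2], [10].

**Lemma 3.1.**

If $x_0$ is close enough to $0$ and $H_0$ is admissible, then at every iteration:

(i) $\|H_k-I\|\le1.5\delta_0$, both $x_k+d_k$ and $x_{k+1}$ have norm at most $2\delta_0\|x_k\|$, the vector $y_k$ is not modified, and

$$x_k+d_k=-P(H_k-I)d_k+O(\|x_k\|^2),\quad s_k=d_k+O(\|x_k\|^2),\quad y_k=s_k+O(\|x_k\|^2);\tag{3.2}$$

(ii) test (2.1) holds if $w(x_k+d_k)\le\omega W_k/2$, and fails if $w(x_k+d_k)>W_k$;

(iii) if the iteration is corrected, then $t=1$ is accepted and $h(x_{k+1})=O(\|x_k\|^3)$.

**Proof.**

Suppose that $x=x_k$ is small and $\|H_k-I\|\le1.5\delta_0$, and drop the index. The optimality conditions in Step 1 i are

$$Hd+Dh(x)^T(\lambda-\lambda^*)=-\nabla_xL(x,\lambda^*),\qquad Dh(x)d=-h(x).$$

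This system is uniformly nonsingular, so $d$ and $\lambda-\lambda^*$ are $O(\|x\|)$. Hence $P(Hd+x)$ and $(I-P)(x+d)$ are $O(\|x\|^2)$. This gives the first relation in (3.2), and then $\|x+d\|\le1.6\delta_0\|x\|$.

The correction solves the same linear system with right hand sides $0$ and $-h(x+d)=O(\|x\|^2)$. Thus $\tilde d=O(\|x\|^2)$, $h(x+d+\tilde d)=O(\|x\|^3)$ and $\|x+d+\tilde d\|\le2\delta_0\|x\|$.

Next,

$$\Delta=\langle d,Hd\rangle+r\|h(x)\|_1-\langle\lambda,h(x)\rangle=\langle d,Hd\rangle+(1+O(\|x\|))\psi(x).$$

Since $\langle d,Hd\rangle\le(1+6\delta_0)\|x\|^2$, relation (3.1) yields

$$0\le\alpha\Delta\le(1-\omega)(1+7\delta_0)w(x)\le(1-\omega/2)W_k.$$

This proves (ii). It also proves (iii), because $w(x+d+\tilde d)\le2\delta_0^2\|x\|^2+O(\|x\|^3)\le\omega w(x)/2$. The remaining relations in (3.2) follow, and $y$ is not modified.

Let $Q$ be the orthogonal projector onto $s^\perp$. The inverse form of (2.2) gives

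$$I-H_{k+1}^{-1}=Q(I-H_k^{-1})Q+O(\|x_k\|).$$

The errors decrease geometrically, so $\|I-H_{k+1}^{-1}\|_F\le\delta+O(\|x_0\|)\le1.4\delta_0$. Hence $\|H_{k+1}-I\|\le1.5\delta_0$, which completes the induction. □

**Lemma 3.2.**

Let $C=1+12\kappa_+/\omega$. If $x_0$ is close enough to $0$, $H_0$ is admissible and iteration $k$ is corrected, then

(i) $\|x_j\|^2\le Cr\|x_k\|^2$ and $h(x_j)=O(\|x_k\|^2)$ for $k^-\le j\le k$;

(ii) all earlier iterations are corrected.

**Proof.**

We have $h(x_k+d_k)=\frac12D^2h(0)[d_k,d_k]+O(\|x_k\|^3)$, so $w(x_k+d_k)\le(\omega/6+2r\kappa_+)\|x_k\|^2$. By Lemma 3.1 (ii) and (3.1),

$$\tfrac13\|x_j\|^2+\psi(x_j)\le W_k<\big(\tfrac13+4r\kappa_+/\omega\big)\|x_k\|^2,\qquad k^-\le j\le k.$$

This gives (i). If $k\ge1$, the case $j=k$ also gives

$$\psi(x_k)\le16\,r\kappa_+\omega^{-1}\delta_0^2\|x_{k-1}\|^2\le r\kappa_-\|x_{k-1}\|^2/500.$$

By (i) with $j=k-1$, the vector $d_{k-1}$ lies within $O(\|x_{k-1}\|^2)$ of $\mathcal T$. If iteration $k-1$ were not corrected, we would therefore have

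$$\psi(x_k)\ge\tfrac r2\kappa_-\|d_{k-1}\|^2-O(\|x_{k-1}\|^3)\ge r\kappa_-\|x_{k-1}\|^2/3,$$

a contradiction. Downward induction gives (ii). □

We now introduce the model. An *orbit of size $\delta$* in $\mathbb R^\nu$ starts from a vector $g_0\ne0$ and a symmetric matrix $E_0$ with $\|E_0\|_F\le\delta$. While $g_k\ne0$, it continues by

$$g_{k+1}=E_kg_k,\qquad\sigma_k=\frac{g_{k+1}-g_k}{\|g_{k+1}-g_k\|},\qquad E_{k+1}=(I-\sigma_k\sigma_k^T)E_k(I-\sigma_k\sigma_k^T).\tag{3.3}$$

If some $g_k$ vanishes, the later ones are defined to be zero. This is the BFGS method with unit steps for minimizing $\frac12\|g\|^2$, with Hessian approximations $B_k=(I-E_k)^{-1}$. Any strictly convex quadratic can be brought to this form.

**Proposition 3.3.**

Let $N\ge0$ be an integer.

(i) If $N(r)>N$, some orbit of size $2\delta$ satisfies $Cr\|g_k\|^2\ge\|g_{k^-}\|^2$ for $0\le k\le N$.

(ii) If some orbit of size $\delta$ satisfies $\kappa_-r\|g_k\|^2\ge2\|g_{k^-}\|^2$ for $0\le k\le N$, then $N(r)>N$.

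**Proof.**

Identify $\mathcal T$ with $\mathbb R^\nu$. Take a sequence of runs, indexed by $\varepsilon\to0$, in which $x_0/\varepsilon\to g_0\in\mathcal T\setminus\{0\}$ and the admissible matrices $H_0$ converge to $\bar H_0$. Let $B_0=P\bar H_0|_{\mathcal T}$ and $E_0=I-B_0^{-1}$. Then $\|B_0-I\|_F\le\delta/(1-\delta)$, so $\|E_0\|_F\le2\delta$.

Suppose that $x_k/\varepsilon\to g_k\ne0$ and $H_k\to\bar H_k$, with $P\bar H_k|_{\mathcal T}=B_k$. By (3.2), any limit point $d$ of $d_k/\varepsilon$ satisfies $g_k+d=-P(\bar H_k-I)d$. Hence $d\in\mathcal T$ and $B_kd=-g_k$. So $d_k/\varepsilon$, $s_k/\varepsilon$ and $y_k/\varepsilon$ all tend to $g_{k+1}-g_k\ne0$. Passing to the limit in (2.2) gives $P\bar H_{k+1}|_{\mathcal T}=B_{k+1}$. By induction, $x_k/\varepsilon\to g_k$ as long as $g_0,\dots,g_{k-1}$ are nonzero.

For (i), Lemma 3.2 (ii) provides runs with $\varepsilon=\|x_0\|\to0$ in which iterations $0,\dots,N$ are corrected. Lemma 3.2 (i) gives $h(x_0)=O(\varepsilon^2)$, so a subsequence is of the kind just considered. The inequality in Lemma 3.2 (i) passes to the limit for $k=0,\dots,N$ in turn, and shows each time that $g_k\ne0$.

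For (ii), choose feasible points $x_0=\varepsilon g_0+O(\varepsilon^2)$. Let $H_0$ equal $B_0$ on $\mathcal T$ and $I$ on $\mathcal T^\perp$. Let $k\le N$ and suppose that all iterations before $k$ are corrected. Then $h(x_j)=O(\varepsilon^3)$ for $j\le k$. The norms $\|g_j\|$ decrease, so $W_k/\varepsilon^2\to\frac12\|g_{k^-}\|^2$. On the other hand,

$$\liminf\frac{w(x_k+d_k)}{\varepsilon^2}\ge\frac r2\kappa_-\|g_{k+1}-g_k\|^2\ge0.9\,\|g_{k^-}\|^2 .$$

For small $\varepsilon$, iteration $k$ is therefore corrected as well. □

### 3.2. Upper bounds for orbits.

From now on, orbits have size at most $1/50$, and $J=\nu-1$. For indices with $g_k\ne0$, put $\eta_k=\|E_k\sigma_k\|$. In an orthonormal basis whose first vector is $\sigma_k$, write

$$E_k=\begin{pmatrix}a&p^T\\p&E'\end{pmatrix},\qquad E_{k+1}=\begin{pmatrix}0&0\\0&E'\end{pmatrix},\qquad b=\|p\|,\qquad\xi=a+p^T(I-E')^{-1}p.\tag{3.4}$$

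Then $\eta_k^2=a^2+b^2$ and $|\xi-a|\le1.03\,\eta_k^2$.

**Lemma 3.4.**

(i) $\sum_k\eta_k^2\le\|E_0\|_F^2$.

(ii) $\eta_k/1.05\le\|g_{k+1}\|/\|g_k\|\le1.05\,\eta_k$.

(iii) If $\eta_k>0$, then $\sigma_{k+1}$ is parallel to $(\xi,p)$.

**Proof.**

We have $\|E_k\|_F^2-\|E_{k+1}\|_F^2=a^2+2b^2\ge\eta_k^2$, which gives (i).

Up to a common factor, $g_k$ equals $z=(I-E_k)^{-1}\sigma_k$ and $g_{k+1}$ equals $z-\sigma_k=(I-E_k)^{-1}E_k\sigma_k$. The condition number of $I-E_k$ is at most $51/49$, so (ii) follows.

Block elimination gives $z=(1-\xi)^{-1}(1,(I-E')^{-1}p)$. Thus $g_{k+1}$ is parallel to $(\xi,(I-E')^{-1}p)$. Multiplication by $I-E_{k+1}$ gives (iii). □

For $0<\tau\le\frac12$, with $\mathrm i=\sqrt{-1}$, define

$$X_k=I+\mathrm iE_k/\tau,\qquad\rho_k=\sigma_k^TX_k^{-1}\sigma_k,\qquad D_k(\tau)=-\log_2|\rho_k|.$$

Diagonalizing $E_k$ shows that

$$|\rho_k|\le1,\qquad|1-\rho_k|\le\min\{1,\eta_k/\tau\},\qquad\|X_k^{-1}E_k\|\le\tau,\qquad|\det X_k|\ge1.\tag{3.5}$$

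By Cramer's rule and (3.4), $\det X_{k+1}=\rho_k\det X_k$. Since $E_1$ has rank at most $J$, we have $|\det X_1|\le\tau^{-J}$. Consequently

$$D_k(\tau)\ge0,\qquad\sum_{k\ge1}D_k(\tau)\le J\log_2(1/\tau).\tag{3.6}$$

The next lemma shows how much of this sum is used by a step with $\eta_k$ well above $\tau$. Its constant $\frac14$ is the source of the base 2 in (1.1) and (1.2).

**Lemma 3.5.**

Let $\eta_k\ge\tau$ and $\epsilon=\tau/\eta_k+\eta_k$. Then

$$|\rho_k\rho_{k+1}|\le\tfrac14+5\epsilon,\qquad|\rho_k|^2\le\eta_{k+1}/\tau+5\epsilon.$$

**Proof.**

Put $c=a^2/\eta_k^2$ and $v=E_k\sigma_k/\eta_k$. Then $\sigma_k=(a/\eta_k)v+v'$, with $v'\perp v$ and $\|v'\|^2=1-c$. The matrix $X_k^{-1}$ is symmetric and has norm at most one, and $\|X_k^{-1}v\|\le\tau/\eta_k$ by (3.5). Hence

$$|\rho_k|\le1-c+2\epsilon.\tag{3.7}$$

Let $S=p^T(I+\mathrm iE'/\tau)^{-1}p$. The Schur complement formula and Lemma 3.4 (iii) give

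$$\frac1{\rho_k}=1+\frac{\mathrm ia}\tau+\frac S{\tau^2},\qquad\rho_{k+1}=\frac{\xi^2+S}{\xi^2+b^2}.$$

Eliminating $S$, we obtain

$$\rho_k\Big(\rho_{k+1}-\frac{\xi^2}{\xi^2+b^2}\Big)=\frac{\tau^2(1-\rho_k)-\mathrm ia\tau\rho_k}{\xi^2+b^2}.$$

As $\xi^2+b^2\ge0.95\,\eta_k^2$, the right hand side has modulus at most $3\tau/\eta_k$. The numbers $c$ and $\xi^2/(\xi^2+b^2)$ differ by at most the sine of the angle between $(a,b)$ and $(\xi,b)$. That sine is at most $|\xi-a|/\eta_k\le1.03\,\eta_k$. Thus

$$|\rho_k|\,|\rho_{k+1}-c|\le3\epsilon.\tag{3.8}$$

From (3.7) and (3.8),

$$|\rho_k\rho_{k+1}|\le c|\rho_k|+3\epsilon\le c(1-c)+5\epsilon,$$

$$|\rho_k|^2\le|\rho_k|(1-c)+2\epsilon\le|1-\rho_{k+1}|+5\epsilon.$$

It remains to use $c(1-c)\le\frac14$ and (3.5). □

**Proposition 3.6.**

Fix $\nu$ and a finite $M\ge1$. As $\theta\to0$, the number of indices $k\ge M-1$ with $g_k\ne0$ and

$$\max\{\eta_{k-M+1},\dots,\eta_k\}\ge\theta\tag{3.9}$$

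is at most $(J+o(1))\log_2(1/\theta)$, uniformly over all orbits.

**Proof.**

Put $\Lambda=\log_2(1/\theta)$, $K=\Lambda^{1/4}$ and $\tau_i=\theta K^{-2i-1}$ for $0\le i\le M$. For each $\tau_i$, the sum in (3.6) is at most $(J+o(1))\Lambda$. Call $k$ *exceptional* if $k=0$ or $\eta_k>1/K$. By Lemma 3.4 (i), there are at most $1+K^2=o(\Lambda)$ exceptional indices.

If $k$ is not exceptional and $\eta_k\ge K\tau_M$, Lemma 3.5 applies with $\epsilon\le2/K$. It gives $D_k(\tau_M)+D_{k+1}(\tau_M)\ge2-o(1)$. Each term of (3.6) occurs in at most two such pairs. Hence at most $(J+o(1))\Lambda$ indices satisfy $\eta_k\ge K\tau_M$.

Now let $k$ satisfy (3.9) and $\eta_k<K\tau_M=\theta K^{-2M}$. In fewer than $M$ steps, the sequence $\eta_j$ has crossed all the $M+1$ levels $\theta K^{-2i}$ downward. Some step has therefore crossed two adjacent levels. That is, for some $i<M$ and some $j$ with $k-M<j<k$,

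$$\eta_j\ge K\tau_i,\qquad\eta_{j+1}<\tau_i/K.$$

Unless $j$ is exceptional, Lemma 3.5 gives $D_j(\tau_i)\ge\frac12\log_2(K/11)$, which tends to infinity. By (3.6), only $o(\Lambda)$ indices $j$ can arise in this way. Each accounts for fewer than $M$ values of $k$. □

### 3.3. Slow orbits.

In two variables, suppose that $E_k$ has rank one and that $\sigma_k$ makes an angle of $45^\circ$ with its range. The update then halves the nonzero eigenvalue, and the next angle is again close to $45^\circ$. We arrange for $J$ eigenvalues to go through this process one after another. Those still waiting have very small components in $\sigma_k$, chosen to become significant at prescribed times.

**Proposition 3.7.**

Fix $\nu\ge2$ and $\delta>0$. For every sufficiently large integer $\ell$, there is an orbit of size $\delta$ such that

$$\|g_{k+1}\|\ge2^{-t-J\sqrt\ell-2}\,\|g_k\|\qquad\text{for }k=(j-1)\ell+t,\quad1\le j\le J,\quad0\le t<\ell.$$

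**Proof.**

*One step in spectral terms.* Suppose that $E_k$ has eigenvalues $0=\mu_0<\mu_1<\dots<\mu_J$, and that the squared components $q_0,\dots,q_J$ of $\sigma_k$ along the eigenvectors are positive. We use the secular function of [8],

$$F(z)=\sum_{i=0}^J\frac{q_i}{\mu_i-z},\qquad\frac1{F(z)}=a-z-p^T(E'-zI)^{-1}p.$$

It has one zero $\mu_i'$ in each interval $(\mu_{i-1},\mu_i)$. These $J$ zeros are the eigenvalues of $E'$. Comparing residues shows that $p$ has squared components $1/F'(\mu_i')$ along the corresponding eigenvectors. By Lemma 3.4 (iii), the squared components of $\sigma_{k+1}$ are

$$q_0'=\frac{\xi^2}{\xi^2+b^2},\qquad q_i'=\frac1{(\xi^2+b^2)F'(\mu_i')}\quad(i\ge1).\tag{3.10}$$

They are positive, since $\xi\ge a>0$. So the same description applies at the next step, and no eigenvalue increases.

*The initial data.* Put $\zeta=2^{-\sqrt\ell}$, $\gamma_0=0$, and $\gamma_i=\zeta^{\nu-i}$ for $1\le i\le J$. We say that $k=(j-1)\ell+t$, $0\le t<\ell$, belongs to *phase* $j$. For such $k$, define the *nominal values*

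$$\bar\mu_j=2^{-t}\gamma_j,\qquad\bar\mu_i=\gamma_i\ \ (i>j),\qquad\bar\eta_k^2=\begin{cases}\bar\mu_j^2/2,&t<\ell-1,\\ \bar\mu_j^2,&t=\ell-1,\end{cases}$$

$$\bar q_i=\frac12\prod_{k\le k'<(i-1)\ell}\frac{\bar\eta_{k'}^2}{\gamma_i^2}\qquad(i\ge j).$$

Each factor in the product is at most $\zeta^2$, and $\bar q_j=\frac12$. At $k=0$, give $\mu_i$ and $q_i$ their nominal values for $i\ge1$, and let $q_0=1-\sum_{i\ge1}q_i$. Choose $E_0$ and $\sigma_0$ accordingly, and put $g_0=-(I-E_0)^{-1}\sigma_0$. For large $\ell$ we have $q_0>0$ and $\|E_0\|_F\le2\zeta\le\delta$.

*Estimates for one step.* Constants in $O(\cdot)$ now depend only on $\nu$. Consider a step of phase $j$ at which

$$\mu_i,\ q_i\ (i\ge j)\text{ are within a factor }1.1\text{ of nominal},\qquad\mu_{j-1}\le4\cdot2^{-\ell}\gamma_{j-1}.\tag{3.11}$$

Then $\mu_{i-1}=O(\zeta\mu_i)$ for $i\ge j$, and $q_i=O(\zeta^2)$ for $i>j$. The number $V=\sum_{i>j}q_i\mu_i^2/\mu_j^2$ is $O(1)$, and it is $O(\zeta^2)$ if $t<\ell-1$. Write $\simeq$ for equality up to a factor $1+O(\zeta)$. We have

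$$\xi^2+b^2\simeq\eta_k^2\simeq(q_j+V)\mu_j^2.\tag{3.12}$$

On $[\mu_j/4,\,3\mu_j/4]$,

$$F(z)=\frac{q_j}{\mu_j-z}-\frac{1-q_j}z+O\Big(\frac\zeta{\mu_j}\Big),\qquad F'(z)\simeq\frac{q_j}{(\mu_j-z)^2}+\frac{1-q_j}{z^2}.$$

With (3.10) and (3.12), this gives

$$\mu_j'\simeq(1-q_j)\mu_j,\qquad q_j'\simeq\frac{q_j(1-q_j)}{q_j+V}.\tag{3.13}$$

For $i>j$ and $z\in[\mu_i/2,\mu_i)$, we have $F(z)=q_i/(\mu_i-z)-(1+O(\zeta))/z$. Hence $\mu_i-\mu_i'\simeq q_i\mu_i$ and $F'(\mu_i')\simeq1/(q_i\mu_i^2)$, so that

$$\mu_i'\simeq\mu_i,\qquad q_i'\simeq q_i\mu_i^2/\eta_k^2\qquad(i>j).\tag{3.14}$$

*Accumulation of errors.* Call a quantity *negligible* if it is $O(\ell^c\zeta)$ for some $c$ depending only on $\nu$. Such quantities tend to zero. We show by induction on $j$ that, at the start of phase $j$, (3.11) holds and the relative errors of $\mu_i,q_i$ $(i\ge j)$ are negligible. This is true for $j=1$.

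Follow phase $j$ up to $t=\ell-1$, or up to the first index at which (3.11) fails if that comes earlier. Over this range we obtain, in order, the following.

1. By (3.13), $q_j'=1-q_j+O(\zeta)$ at each step. So $|q_j-\frac12|$ grows by at most $O(\zeta)$ per step and stays negligible.
2. By (3.13) and (3.14), the ratio of each $\mu_i$, $i\ge j$, to its nominal value is multiplied by at most $\ell$ factors that differ negligibly from one. Its relative error stays negligible.
3. By (3.12), $\eta_k^2/\bar\eta_k^2-1$ is negligible for $t<\ell-1$.
4. For $i>j$, the nominal values satisfy $\bar q_i'=\bar q_i\gamma_i^2/\bar\eta_k^2$. By (3.14), the relative errors of these $q_i$ stay negligible too.

Since $\mu_{j-1}$ does not increase, (3.11) cannot fail during the phase when $\ell$ is large.

If $j<J$, then at $t=\ell-1$ both $q_j$ and $V$ differ negligibly from $\frac12$. So $\eta_k^2/\bar\eta_k^2-1$ is negligible at this step as well. Now (3.14) and the bound $\mu_j'\le1.1\cdot2^{1-\ell}\gamma_j$ give the induction hypothesis for phase $j+1$.

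Thus (3.11) holds in all phases. In phase $j$ we get $\eta_k\ge\sqrt{q_j}\,\mu_j\ge2^{-t-1}\zeta^J$, and Lemma 3.4 (ii) completes the proof. □

When the dimension exceeds the number of steps, a simpler construction is available. It is a tridiagonal chain, as in the classical lower bounds for gradient methods [16].

**Proposition 3.8.**

If $1\le N\le J$ and $0<\delta\le1/50$, some orbit of size $\delta$ satisfies $\|g_{k+1}\|^2\ge\frac{\delta^2}{4N}\|g_k\|^2$ for $0\le k<N$.

**Proof.**

We build the orbit backward. Let $b=\delta/\sqrt{3N}$, and start with $E=0$ and $\sigma=1$ in dimension one. Given $(E,\sigma)$, add one dimension and form

$$\hat E=\begin{pmatrix}a&b\sigma^T\\b\sigma&E\end{pmatrix},\qquad a=-b^2\sigma^T(I-E)^{-1}\sigma,\qquad\hat\sigma=\begin{pmatrix}1\\0\end{pmatrix}.$$

For this pair $\xi=0$. By Lemma 3.4 (iii), one step of (3.3) takes $(\hat E,\hat\sigma)$ to $(E,\pm\sigma)$, padded with zeros. Moreover $\|\hat E\hat\sigma\|\ge b$ and $\|\hat E\|_F^2\le\|E\|_F^2+3b^2$.

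Repeat this $N$ times and pad with zeros to dimension $\nu$. Call the result $(E_0,\sigma_0)$ and put $g_0=-(I-E_0)^{-1}\sigma_0$. The claim follows from Lemma 3.4 (ii). □

### 3.4. The worst case.

**Theorem 3.9.**

Fix $\nu\ge2$ and $0<\delta\le1/50$. As $k\to\infty$,

$$\sup\frac{\|g_k\|}{\|g_0\|}=2^{-(1+o(1))\,k^2/(2(\nu-1))},$$

where the supremum is over all orbits of size $\delta$.

**Proof.**

Suppose that $g_k\ne0$, and let $\eta_{(j)}$ be the $j$th largest of $\eta_0,\dots,\eta_{k-1}$. Lemma 3.4 (i) gives $\eta_{(j)}\le j^{-1/2}$. Proposition 3.6, with $M=1$ and $\theta=\eta_{(j)}$, then gives $\log_2(1/\eta_{(j)})\ge j/(J+o(1))$ as $j\to\infty$, uniformly over orbits and $k$. Summing over $j$ and using Lemma 3.4 (ii) yields the upper bound.

For the lower bound, apply Proposition 3.7 with $\ell=\lceil k/J\rceil$. It gives

$$\log_2\frac{\|g_0\|}{\|g_k\|}\le\frac{J\ell^2}2+O(\ell^{3/2})=(1+o(1))\frac{k^2}{2J}.\qquad□$$

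We return to Algorithm 2.1. Let $T(r)$ be the unique positive solution of

$$T=\delta^2r^{1/\min\{T,M\}}.$$

For finite $M$, we have $T(r)=\delta^2r^{1/M}$ as soon as this number is at least $M$. For $M=\infty$, we have $T(r)\sim\ln r/\ln\ln r$.

**Theorem 3.10.**

Under A1–A3 and the stated conditions on $\delta$ and $r$,

$$\min\{c\,T(r),\ \nu\}\le N(r)\le1+10\,C\,T(r),$$

where $c=\frac14\min\{1,\kappa_-/2\}$ and $C=1+12\kappa_+/\omega$.

**Proof.**

Let $N$ be an integer with $1\le N<N(r)$. Put $M'=\min\{N,M\}$ and $N'=M'\lfloor N/M'\rfloor\ge N/2$. Apply Proposition 3.3 (i) at the multiples of $M'$. Lemma 3.4 and the inequality of arithmetic and geometric means give

$$(Cr)^{-N'/M'}\le\frac{\|g_{N'}\|^2}{\|g_0\|^2}\le\Big(\frac{5\delta^2}{N'}\Big)^{N'}.$$

Hence $N\le10C\delta^2r^{1/M'}$. The number $u=N/(10C)$ thus satisfies $u\le\delta^2r^{1/\min\{u,M\}}$, so $u\le T(r)$. This is the upper bound.

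For the lower bound, let $N=\min\{\lfloor cT(r)\rfloor,J\}$. It suffices to check the hypothesis of Proposition 3.3 (ii). For $k=0$ it holds because $\kappa_-r\ge2$. If $N\ge1$, take the orbit of Proposition 3.8. For $1\le k\le N$ we have $1\le k-k^-\le\min\{T(r),M\}$, and so

$$\frac{\|g_k\|^2}{\|g_{k^-}\|^2}\ge\Big(\frac{r^{-1/\min\{T(r),M\}}}{4c}\Big)^{k-k^-}\ge\frac1{4cr}\ge\frac2{\kappa_-r}.\qquad□$$

On a fixed problem the growth is much slower, and we can identify its leading term.

**Theorem 3.11.**

Assume A1–A3 and $\nu\ge2$, and fix $\delta\in(0,\delta_0]$ and $M$. Then

$$\lim_{r\to\infty}\frac{N(r)}{\log_2r}=\frac{\nu-1}{2M}\quad\text{if }M<\infty,\qquad\lim_{r\to\infty}\frac{N(r)}{\sqrt{\log_2r}}=\sqrt{\nu-1}\quad\text{if }M=\infty.$$

**Proof.**

By Theorem 3.10, $N=N(r)-1$ is a nonnegative integer.

Let $M$ be finite, and take the orbit of Proposition 3.3 (i). By Lemma 3.4 (ii), condition (3.9) holds for $M-1\le k<N$ with $\theta=(Cr)^{-1/(2M)}/1.05$. Proposition 3.6 gives

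$$N-M+1\le(J+o(1))\frac{\log_2r}{2M}.$$

Conversely, let $\ell$ be the largest integer with $2M(\ell+J\sqrt\ell+2)\le\log_2(\kappa_-r/2)$. The orbit of Proposition 3.7 satisfies the inequalities of Proposition 3.3 (ii) for $0\le k\le J\ell$. Hence $N(r)>J\ell$, and $\ell\sim(\log_2r)/(2M)$.

Now let $M=\infty$, so that $k^-=0$. Let $\Gamma_\delta(k)$ be the square of the supremum in Theorem 3.9. Proposition 3.3 shows that $\Gamma_{2\delta}(N)\ge1/(Cr)$. Since the norms along an orbit decrease, it also shows that $N(r)>k$ whenever $\Gamma_\delta(k)>2/(\kappa_-r)$. Both $\Gamma_\delta(k)$ and $\Gamma_{2\delta}(k)$ equal $2^{-(1+o(1))k^2/J}$. Therefore $N(r)^2\sim J\log_2r$. □

## 4. An example.

**Example 4.1.** Consider, in $\mathbb R^n$,

$$\min\ -\langle e_1,x\rangle+10(\|x\|^2-1)\quad\text{s.t.}\quad\|x\|^2-1=0,$$

where $e_1$ is the first coordinate vector. For $n=2$ this is the problem of [4] used as the first test in [17]. For every $n\ge2$,

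$$x^*=e_1,\qquad\lambda^*=-9.5,\qquad H^*=I,\qquad\kappa_-=\kappa_+=1.$$

Take $\alpha=0.3$ and $M=3$, as in [17], and let $0<\delta\le0.004$. For fixed $n\ge3$, Theorem 3.11 gives

$$N(r)\sim\frac{n-2}6\log_2r.$$

If $3\le\delta^2r^{1/3}\le8(n-1)$, Theorem 3.10 gives

$$\tfrac18\,\delta^2r^{1/3}\le N(r)\le1+310\,\delta^2r^{1/3}.$$

So the exponent $1/3$ cannot be lowered in a bound that is independent of $n$, even for perfectly conditioned problems with one constraint.

The case $\nu=1$ is different. Every orbit then has $E_1=0$ and $g_2=0$, so Proposition 3.3 (i) gives $N(r)\le2$ for all permitted $r$. Both test problems of [17] have $\nu=1$. Under A1–A3, this is the only value of $\nu$ for which the worst-case count is bounded in $r$.

## 5. Concluding remarks.

The finiteness theorem of [17] cannot be strengthened to a bound independent of the penalty parameter. On a fixed problem satisfying our assumptions, each degree of freedom beyond the first costs asymptotically $(\log_2r)/(2M)$ corrections in the worst case. A longer memory reduces this cost, and unlimited memory still leaves a count of order $\sqrt{\log r}$.

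The results are worst-case and local. The starting point tends to $x^*$ before $r$ grows, so corrections made far from the solution are not counted. Theorem 3.11 keeps the dimension fixed, while Theorem 3.10 is sharp up to constants when $\nu\ge cT(r)$. We have not determined the order of $N(r)$ uniformly between these two regimes.

In the upper bounds, A3 serves only to exclude corrections after the first uncorrected step. Without A3, the same bounds hold for the number of iterations preceding that step, with $\delta_0=\omega/100$ and $r\ge\max\{1,2\|\lambda^*\|_\infty\}$. The total count in that case remains open, as does the case of an indefinite Hessian of the Lagrangian [13].
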